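# Jeffreys distributions and the cost of an unknown horizon in natural exponential families

Claude

*Autonomous unpublished manuscript*

**Keywords:** Horizon-free coding; Jeffreys prior; Natural exponential family; Regret; Shtarkov distribution; Variance function

**Abstract.** Bar-Lev, Bshouty, Grünwald and Harremoës constructed many natural exponential families (NEF's) that have a Shtarkov distribution but no Jeffreys distribution. We show that what such families lose is the possibility of coding well without knowing the sample size $n$. In a regular NEF of any dimension with finite minimax regret, a single code stays within a constant of that regret if and only if the Jeffreys distribution exists and the code dominates a multiple of it. If the minimax regret is $\alpha\log n+O(1)$ and $2\alpha$ is not an integer, the unavoidable loss is $(1+o(1))\log\log n$. If $2\alpha$ is an integer, the loss can diverge arbitrarily slowly. For one-parameter families, under a monotonicity condition, we give an exact test for the attainable regrets in terms of the variance function.

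## 1. Introduction

Universal coding and minimum description length inference associate two distributions with a statistical model [6]. The *Shtarkov distribution* [14] has the least possible worst-case regret, but it depends on the sample size, or *horizon*. The *Jeffreys distribution* is a Bayes mixture and needs no horizon. For a natural exponential family (NEF) restricted to a compact set of interior parameters, the two are asymptotically interchangeable [13,15].

Without compactness, the first may exist while the second does not. One example was given in [7], and Bar-Lev et al. [1] constructed whole classes of them. This rules out one particular substitute for the Shtarkov distribution. It leaves open whether some other horizon-free code can take its place and, if none can, how much is lost. We obtain three answers.

(a) No other code can. In a regular NEF of any dimension, and in the families of [1], every horizon-free code falls unboundedly far behind the minimax regret when the Jeffreys integral diverges. When it converges, the codes that keep up in a regular NEF are exactly those dominating a multiple of the Jeffreys distribution (Theorem 4).

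(b) If a regular NEF has minimax regret $\alpha\log n+O(1)$ and $2\alpha$ is not an integer, the loss is $\log\log n$ to first order. This follows from a criterion valid in all dimensions (Theorem 7). The condition on $2\alpha$ cannot be dropped.

(c) For a one-parameter family as in [1], with variance function $V$ and $V(\mu)/\mu^2$ eventually nondecreasing, a regret $r(n)+O(1)$ growing at a rate between $\frac12\log n$ and $\log n$ is attainable without the horizon if and only if

$$\int_s^\infty \exp\Big\{-r\Big(\frac{V(\mu)}{\mu^2}\Big)\Big\}\frac{d\mu}{\mu}<\infty \tag{1}$$

(Theorem 8). The choices $r=\frac12\log$ and $r=\log$ give $\int V^{-1/2}d\mu$ and $\int \mu V^{-1}d\mu$. Thus the two integrals compared in [1] are the extreme cases of one test.

### Background

A horizon-free code, or sequential prediction strategy, is a single probability distribution on infinite sequences. For a finite alphabet, the Jeffreys code is within a constant of the minimax regret [10]. Takeuchi and Barron [15] attain the minimax regret up to $o(1)$ by horizon-dependent modifications of a proper Jeffreys prior. The role of the horizon at that precision is studied in [16], and exact independence of the horizon in [2,9].

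The closest statement to (a) that we know is a remark of Harremoës [8]. He notes that no optimal *exponential prediction system* exists when the Jeffreys integral is infinite and the minimax regret is finite. Such systems are Bayes mixtures. Our main contribution consists of lower bounds that hold for arbitrary codes, together with their rates. The matching upper bounds are proved as well.

Section 2 sets up the problem and proves (a). Section 3 proves (b). Section 4 proves (c) and works out four classes of examples.

## 2. Formulation of the problem

Let $\nu$ be a positive Radon measure on $\mathbb R^d$, not concentrated on a hyperplane, and put

$$k(\theta)=\log\int e^{\theta\cdot x}\nu(dx),\qquad D_\nu=\{k<\infty\},\qquad p_\theta(x)=e^{\theta\cdot x-k(\theta)}.$$

We consider the family $\mathcal F=\{p_\theta\nu:\theta\in\Theta\}$ in two cases.

**(R)** The regular case: $D_\nu$ is open and nonempty, and $\Theta=D_\nu$.

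**(I)** The interval case: $d=1$ and $\Theta=[\theta_0,\theta_1]\subset D_\nu$ with $\theta_0<\theta_1$. The endpoints may lie on the boundary of $D_\nu$, as in [1].

Write $p_\theta(x^n)=\prod_i p_\theta(x_i)$, and let $P_\theta$ be the law of the i.i.d. process. With $\hat p_n=\sup_\Theta p_\theta(x^n)$ and $I=\nabla^2k$, the Shtarkov and Jeffreys integrals are

$$S_n=\int\hat p_n\,d\nu^n,\qquad J=\int_\Theta\sqrt{\det I(\theta)}\,d\theta .$$

**We assume throughout that $S_1<\infty$**, so that $S_n\le S_1^n<\infty$. The Shtarkov distribution $P^{\rm Sh}_n$ has density $\hat p_n/S_n$. If $J<\infty$, the Jeffreys distribution is $P^{\rm Je}=J^{-1}\int P_\theta\sqrt{\det I(\theta)}\,d\theta$.

A *code* is a probability measure $Q$ on $(\mathbb R^d)^\infty$. Its regret $R_n(Q)$ is the logarithm of the least $c$ such that $P_\theta(A)\le cQ(A)$ for all $\theta\in\Theta$ and all events $A$ determined by the first $n$ observations. It is nondecreasing in $n$, and its minimum over $Q$ is $\log S_n$. We call

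$$e_n(Q)=R_n(Q)-\log S_n$$

the *excess* of $Q$. A function $r$ is *attainable* if some code has $R_n(Q)\le r(n)+O(1)$. Our question is which functions are attainable, and in particular whether $\log S_n$ is.

Constants implied by $\lesssim$ and $\asymp$ may depend on the family and other fixed data, but not on $n$. We need three lemmas. The description of the closure in the first is a special case of the results of [4].

**Lemma 1.** *There are sets $G_n\subset\Theta$ with $O(n^d)$ elements such that $\hat p_n\lesssim\sum_{\theta\in G_n}p_\theta(x^n)$. The weak closure $\overline{\mathcal F}$ is compact, and equals $\mathcal F$ in case (I). In case (R), $\Theta=\mathbb R^d$, the convex support $C_\nu$ is a polytope whose vertices are atoms, and each element of $\overline{\mathcal F}$ belongs to the NEF $\mathcal F_F$ generated by the restriction of $\nu$ to some face $F$ of $C_\nu$, possibly $C_\nu$ itself.*

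**Proof.** In case (I), $k$ is convex and continuous on $\Theta$, so $\mathcal F$ is compact. Divide $\Theta$ into $O(n)$ intervals on which $k$ oscillates by at most $1/n$, and let $G_n$ consist of their endpoints.

In case (R), all $p_\theta$ are dominated by the integrable function $\hat p_1$. At a boundary point of $\Theta$ we would have $k\to\infty$, hence $p_\theta\to0$ pointwise, which is impossible. Thus $\Theta=\mathbb R^d$, and we may take $\nu$ to be a probability measure.

For $u\ne0$ let $\sigma(u)=\sup_{C_\nu}u\cdot x$. As $t\to\infty$, $p_{tu}\to0$ on $\{u\cdot x<\sigma(u)\}$. Hence $\sigma(u)<\infty$ and $\int_{u\cdot x=\sigma(u)}\hat p_1\,d\nu\ge1$. So $C_\nu$ is compact and has at most $S_1$ exposed points, all of them atoms. By Straszewicz's theorem it is a polytope.

For each facet choose an affine function that vanishes on it and is positive on the rest of $C_\nu$, scaled so that the sum of all these functions is at most one on $C_\nu$. For a proper face $F$, let $\ell_F$ be the sum over the facets containing $F$. The barycentric subdivision of the normal fan shows that every $\theta$ satisfies

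$$\theta\cdot x=\text{const}-\sum_{i=1}^d t_i\ell_{F_i}(x),\qquad t_i\ge0, \tag{2}$$

for some maximal chain of proper faces $F_1\supset\dots\supset F_d$. The integral of $\exp(-\sum t_i\ell_{F_i})$ is at least $\nu(F_d)>0$. The assertions about $\overline{\mathcal F}$ follow by passing to subsequences along which the chain is fixed and $t$ converges in $[0,\infty]^d$.

Finally, round each $t_i$ down to one of at most $n+1$ values, chosen so that $\int e^{-t_i\ell_{F_i}}d\nu$ changes by at most $1/n$. This increases $\exp(-\sum t_i\ell_{F_i})$ pointwise and increases its integral by at most $d/n$. The rounded parameters form $G_n$. $\square$

Let $Y_0,\dots,Y_d$ be independent sums of $n$ observations each. Let $\Delta$ be the determinant with rows $(1,Y_i)$, and put $w_n(\theta)=E_\theta|\Delta|$. Since $E_\theta\Delta^2=(d+1)!\det(nI(\theta))$,

$$w_n(\theta)\lesssim n^{d/2}\sqrt{\det I(\theta)}. \tag{3}$$

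**Lemma 2.** *Suppose that $\int_\Theta w_n\,d\theta<\infty$. In case (R), almost everywhere,*

$$\hat p_n(x^n)\le\int_\Theta p_\theta(x^n)w_n(\theta)\,d\theta .$$

*In case (I), $\hat p_n\le4p_{\theta_0}+4p_{\theta_1}+8\int_\Theta p_\theta w_n\,d\theta$.*

**Proof.** Replacing $\nu$ by its $n$-fold convolution, we may take $n=1$.

In case (R) we use the Poisson representation of sampling (see [12]). Take a Poisson process of points $(y,u)$ in $\mathbb R^d\times(0,\infty)$ with intensity $\nu(dy)\,du$, and let

$$\mathcal K=\{(\theta,z):\ \theta\cdot y+z\le\log u\text{ for all points }(y,u)\}.$$

The constraints are locally finite. With $t=e^{z+k(\theta)}$, a given $(\theta,z)$ belongs to $\mathcal K$ with probability $e^{-t}$. Since $e^{\theta\cdot x+z}=tp_\theta(x)$, it follows that

$$E\sup_{\mathcal K}e^{\theta\cdot x+z}\ge\hat p_1(x).$$

Let $x$ be interior to $C_\nu$. Almost surely it is interior to the convex hull of finitely many of the $y$'s, so the supremum is attained at a vertex of $\mathcal K$. There, $d+1$ constraints with linearly independent vectors $(1,y_i)$ are tight. Bound the supremum by the sum over all such sets of constraints whose common point lies in $\mathcal K$.

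The substitution $u_i=e^{\theta\cdot y_i+z}$ has Jacobian $|\Delta|\,t^{d+1}\prod_i p_\theta(y_i)$. The multivariate Mecke formula [11, Theorem 4.4] therefore gives the expected sum as

$$\frac1{(d+1)!}\int\!\!\int_0^\infty tp_\theta(x)\,w_1(\theta)\,t^{d+1}e^{-t}\,\frac{dt}{t}\,d\theta=\int p_\theta(x)w_1(\theta)\,d\theta .$$

Because the vertices of $C_\nu$ are atoms, $p_\theta(x)$ is bounded on $\Theta\times C_\nu$. Dominated convergence extends the inequality to boundary points $x$.

In case (I), the function $G(\theta)=P_\theta(X_1>x)$ is continuous, and $0\le G'\le w_1$ in the interior. Likelihood ratios are monotone and have mean one. Hence $p_{\theta'}(x)/p_\theta(x)$ is at most $1/G(\theta)$ for $\theta'>\theta$, and at most $1/(1-G(\theta))$ for $\theta'<\theta$. If $G(\theta_0)\ge1/4$ or $G(\theta_1)\le3/4$, an endpoint term suffices. Otherwise the set where $1/4\le G\le3/4$ has $w_1$-integral at least $1/2$, and $\hat p_1(x)\le4p_\theta(x)$ on it. $\square$

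The next lemma is a version of the method of Yatracos [17]. Write $H^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2d\nu$.

**Lemma 3.** *For positive integers $b,K$ there are events $A(\theta)$, determined by $bK$ observations, such that*

$$P_\theta(A(\theta))\ge1-8(K+1)^{d+1}e^{-K/512},$$

*and $A(\theta)\cap A(\theta')=\emptyset$ whenever $bH^2(\theta,\theta')\ge2$.*

**Proof.** Form $K$ sums of $b$ observations each. Let $A(\theta)$ be the event that their empirical distribution is within $1/4$ of their law under $P_\theta$ on every open half-space. The probability bound is the Vapnik–Chervonenkis inequality [5, Theorem 12.5]. If $bH^2\ge2$, the two laws differ by at least $1-(1-H^2/2)^b>1/2$ on the half-space where one density exceeds the other. $\square$

We can now decide when the excess can be kept bounded.

**Theorem 4.** *If $J=\infty$, then $e_n(Q)\to\infty$ for every code $Q$. If $J<\infty$, some code has bounded excess. In case (R) the following are equivalent:*

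*(i) $\sup_n e_n(Q)<\infty$;*

*(ii) $\liminf_n e_n(Q)<\infty$;*

*(iii) $J<\infty$ and $Q\ge cP^{\rm Je}$ for some $c>0$.*

**Proof.** We first show that (ii) implies (iii), in both cases. Along a subsequence, $P_n^{\rm Sh}$ has a density $f_n\le c_0$ with respect to $Q$ on the first $n$ observations. Passing to a further subsequence, let $f_n\to f$ weakly in $L^2(Q)$. Each $P_n^{\rm Sh}$ is exchangeable, so the probability measure $M=fQ$ is exchangeable. By de Finetti's theorem, $M=\int P^\infty\,\Pi(dP)$.

We claim that $\Pi(\overline{\mathcal F})=1$. Suppose that $P_*\notin\overline{\mathcal F}$ lies in the support of $\Pi$. There are a bounded continuous vector-valued function $g$ and an $\varepsilon>0$ such that $|E_Pg-E_{P_*}g|>2\varepsilon$ for all $P\in\overline{\mathcal F}$. By Lemma 1 and Hoeffding's inequality, the $P_n^{\rm Sh}$-probability that the sample mean of $g$ is within $\varepsilon$ of $E_{P_*}g$ tends to zero. By exchangeability, however, the moments of this sample mean converge to those of $E_Pg$ under $\Pi$, and hence so does its law. This contradicts the choice of $P_*$.

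Next, for every $\delta>0$ there are events $E_n$, determined by the first $n$ observations, with

$$\liminf M(E_n)\ge1-\delta,\qquad\int_{E_n}\hat p_n\,d\nu^n=O(n^{d/2}). \tag{4}$$

In case (R), choose a bounded open set of natural parameters in each $\mathcal F_F$ so that together these sets carry $\Pi$-mass above $1-\delta$. Let $E_n$ say that, for some $F$, all observations lie in $F$ and the maximum likelihood estimate in $\mathcal F_F$ lies in the chosen set. The law of large numbers gives the first part of (4). Conditioning on $F$ increases likelihoods, so on this event $\hat p_n$ is at most the maximum likelihood in $\mathcal F_F$. By Taylor's formula, that maximum is attained up to a constant factor on a grid of mesh $n^{-1/2}$. This gives the second part.

In case (I) the interior is treated in the same way. For the endpoint $\theta_1$, add the event that $\sum x_i$ is at least its $\delta'$-quantile under $P_{\theta_1}$. It has $P_{\theta_1}$-probability at least $1-\delta'$, and on it $\hat p_n\le p_{\theta_1}/\delta'$ by monotonicity of likelihood ratios. Treat $\theta_0$ symmetrically and take $\delta'$ small.

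Now

$$P_n^{\rm Sh}(E_n^c)\le\int_{f\le1/4}f_n\,dQ+4c_0M(E_n^c),$$

and the upper limit of the right side is at most $1/4+4c_0\delta$. Taking $\delta$ small, we conclude from (4) that $S_n=O(n^{d/2})$ along the subsequence.

Let $T\subset\operatorname{int}\Theta$ be compact and convex, and let $\hat\theta$ maximize the likelihood over $T$. The first-order condition gives, for $\theta\in T$,

$$p_\theta(x^n)\le\hat p_n(x^n)\exp\{-n[k(\theta)-k(\hat\theta)-\nabla k(\hat\theta)\cdot(\theta-\hat\theta)]\}.$$

Laplace's method, uniformly in $\hat\theta\in T$ and hence in $x^n$, yields

$$\int_Tp_\theta(x^n)\sqrt{\det I(\theta)}\,d\theta\le(1+o(1))(2\pi/n)^{d/2}\,\hat p_n(x^n). \tag{5}$$

Therefore $Q\ge c\int_TP_\theta\sqrt{\det I}\,d\theta$ on the first $n$ observations for arbitrarily large $n$, with $c>0$ independent of $T$. The inequality then holds on all events. Letting $T$ exhaust the interior proves (iii).

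Conversely, let $J<\infty$. Integrating (5) gives $S_n\gtrsim n^{d/2}$. In case (R), Lemma 2 and (3) give $R_n(P^{\rm Je})\le\frac d2\log n+O(1)$, so (iii) implies (i). In case (I) the same bound holds after atoms at the two endpoints are added to the Jeffreys prior. That (i) implies (ii) is trivial. $\square$

**Remark 5.** The doubling trick [3] always gives an excess of at most $\log\log n+2\log\log\log n+O(1)$. For each large $l$, take the last $n$ with $S_n\le2^l$ and extend $P_n^{\rm Sh}$ arbitrarily to a code. Mix these codes with weights proportional to $1/(l\log^2l)$, and use $S_n=O(n^d)$.

## 3. The size of the excess in regular families

In this section we are in case (R), with $\nu$ a probability measure. Put

$$\varphi(u)=\min(u,\sqrt u).$$

This function is increasing and subadditive, and $\varphi(cu)\le\sqrt c\,\varphi(u)$ for $0\le c\le1$.

The reason half-integers are special is as follows. We shall bound $S_n$ by a sum of products of factors $\sqrt n$ and $\varphi(na)$. Each product grows like a half-integer power of $n$, except at the few horizons where some $na$ passes through one. Growth at any other rate must come from products in transition. We shall see that products in transition at different horizons cannot be served by the same part of a code.

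For a proper face $F$ and $x\in C_\nu$, let $\kappa_F(x)=j$ if $2^{-j-1}<\ell_F(x)\le2^{-j}$, and let $\kappa_F=\infty$ on $F$. Consider a chain $\mathbf F$ of proper faces $F_1\supsetneq\dots\supsetneq F_q$, where $0\le q\le d$. Put $F_0=C_\nu$, and abbreviate $\ell_{F_i},\kappa_{F_i}$ to $\ell_i,\kappa_i$. For $j\in\{0,1,\dots\}^q$ define

$$B(j)=\{\kappa_l\ge j_l\text{ for all }l\},\qquad E_i(j)=B(j)\cap\{\kappa_i=j_i\},\qquad a_i(j)=\nu(E_i(j)),$$

$$\psi_j(n)=n^{(d-q)/2}\prod_{i=1}^q\varphi(na_i(j)),\qquad\Psi_{\mathbf F}(n)=\sum_j\psi_j(n).$$

The empty chain has $\Psi=n^{d/2}$. Since $a_i(j)\le\nu(\kappa_i=j_i)$,

$$\Psi_{\mathbf F}(n)\le n^{(d+q)/2}. \tag{6}$$

Write $\mathbf F\setminus l$ for the chain with $F_l$ deleted. Given $\varepsilon\in(0,1)$ and a positive integer $R$, call $j$ *$n$-good* if all its coordinates are at least $R$ and, for every $i\ne l$, there is an integer $v\ge j_l$ with

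$$\nu(B(j)\cap\{\kappa_l\le v\})\ge n^{-1/2},\qquad\nu(E_i(j)\cap\{\kappa_l\le v+2R\})<\varepsilon a_i(j). \tag{7}$$

**Lemma 6.** *(i) $S_n\lesssim\sum_{\mathbf F}\Psi_{\mathbf F}(n)$.*

*(ii) If some $F_i$ is not a facet of $F_{i-1}$, then $\Psi_{\mathbf F}\lesssim\sum\Psi_{\mathbf F'}$. The sum is over the chains that are shorter than $\mathbf F$, or have the same length and a larger sum of dimensions.*

*(iii) The sum of $\psi_j(n)$ over the indices that are not $n$-good is $\lesssim\sum_l\Psi_{\mathbf F\setminus l}(n)$.*

**Proof.** For an integer $s\ge0$ let

$$a_i^s(j)=\nu(\kappa_i=j_i,\ \kappa_l\ge j_l-s\text{ for all }l\ne i),$$

and define $\psi^s_j$ and $\Psi^s_{\mathbf F}$ using these masses. We shall use the following observation twice.

$(*)$ Let $i\ne l$ and $0<\gamma<1$, and let $X$ be a set of indices. Suppose that, whenever $y>0$ and the coordinates other than $j_l$ are fixed, the sum of $\varphi(na_l^s(j))$ over the $j\in X$ in the band $(1-\gamma)y<a_i^s(j)\le y$ is at most $M\sqrt n$. Then $\sum_X\psi^s_j(n)\lesssim M\Psi^s_{\mathbf F\setminus l}(n)$, with a constant depending only on $\gamma$.

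Indeed, each mass other than $a_l^s$ is nonincreasing in $j_l$, and at $j_l=0$ it equals the corresponding mass for $\mathbf F\setminus l$. Let $y_0$ be this value of $a_i^s$, and sum over the bands with $y=(1-\gamma)^my_0$, $m\ge0$. Since $\sum_m\varphi(n(1-\gamma)^my_0)\lesssim\varphi(ny_0)$, the observation follows.

Apply $(*)$ with $s\ge1$ and $\gamma=1/(2d)$ to the indices at which increasing $j_l$ by $s$ multiplies $a_i^s$ by at most $1-\gamma$. A band contains at most $s$ of them, so we may take $M=s$. An index outside all these sets has $a_i(j)\ge a_i^s(j)/2$ for every $i$. Hence $\Psi^s_{\mathbf F}\lesssim\Psi_{\mathbf F}+s\sum_l\Psi^s_{\mathbf F\setminus l}$. By induction, uniformly in $s$,

$$\Psi^s_{\mathbf F}\lesssim(s+1)^d\sum_{\mathbf F'\subseteq\mathbf F}\Psi_{\mathbf F'}. \tag{8}$$

(i) By Lemma 2, $S_n\le\int w_n\,d\theta$. The measure $w_n\,d\theta$ is invariant under linear reparametrization. On each cone (2) we may therefore use the parameter $t$ and the statistics $\ell_1,\dots,\ell_d$.

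Center the rows of the determinant and expand it. By independence, its mean absolute value is at most $(d+1)!\prod_im_i(t)$, where $m_i(t)$ is the mean absolute deviation of $\ell_i(X_1)+\dots+\ell_i(X_n)$. Split $\ell_i$ according to the value of $\kappa_i$, and use the first or the second moment on each part. This gives

$$m_i(t)\le2\sum_{j_i}2^{-j_i}\varphi\big(nP_t(\kappa_i=j_i)\big).$$

After the substitution $t_l=2^{j_l}\tau_l$, the integral over the cone is bounded by a constant times

$$\sum_j\int_{\mathbb R_+^d}\prod_i\varphi(nb_i)\,d\tau,\qquad b_i=\int_{\kappa_i=j_i}\exp\Big(-\sum_l\tau_l2^{j_l}\ell_l\Big)d\nu .$$

Let $\tau_*=\min_l\tau_l$. At a point with $\kappa_i=j_i$ and $\max_l(j_l-\kappa_l)=s$, the sum in the exponent is at least $\max(\tau_i/2,\,2^{s-1}\tau_*)$. Thus

$$\varphi(nb_i)\le e^{-\tau_i/8}\sum_{s\ge0}e^{-2^{s}\tau_*/8}\,\varphi(na_i^s(j)).$$

Multiply over $i$ and group the terms by the largest $s$ that occurs. The integral of $\exp\{-(\sum\tau_i+2^s\tau_*)/8\}$ is $O(2^{-s})$, so the cone contributes $\lesssim\sum_s(s+1)^d2^{-s}\Psi^s_{\mathbf F}(n)$. Now use (8).

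(ii) The facets $G$ of $F_{i-1}$ that contain $F_i$ have intersection $F_i$. Comparing values at the vertices shows that $\ell_G\le\ell_{F_i}\lesssim\sum_G\ell_G$ on $C_\nu$. So for a fixed $s$, at every point all these $G$ satisfy $\kappa_G\ge\kappa_i$, and one of them satisfies $\kappa_G\le\kappa_i+s$.

Cover $E_i(j)$ by the sets $\{\kappa_G=j_i+s'\}$ with $0\le s'\le s$. Subadditivity gives $\Psi_{\mathbf F}\le(s+1)\sum_G\Psi^s_{\mathbf F[G]}$, where $\mathbf F[G]$ has $G$ in place of $F_i$. As $\dim G>\dim F_i$, the claim follows from (8).

(iii) Indices with $j_l<R$ contribute at most $R\,\Psi_{\mathbf F\setminus l}(n)$. For the rest, apply $(*)$ with $s=0$ and $\gamma=\varepsilon$ to the set $X$ of indices at which no $v$ satisfies (7) for the pair $i,l$. Regard the masses as functions of $j_l$ alone.

Let $u$ be the least member of $X$ in a band, and let $u'>u+2R$ be another member. Then $a_i(u)-a_i(u')<\varepsilon a_i(u)$, so $v=u'-2R-1$ satisfies the second condition of (7) at $u$. The first condition must fail, which means that $\sum_{z=u}^va_l(z)<n^{-1/2}$. Consequently

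$$\sum_{z=u}^{u'}\varphi(na_l(z))\le(2R+2)\sqrt n .$$

This bound is trivial when $u'\le u+2R$. Hence $M=2R+2$ is admissible. $\square$

Let $\sum^*$ denote summation over $n=1,2,4,8,\dots$, and put $\lambda_n=\log\log(n+3)$.

**Theorem 7.** *Let $\mathcal F$ be regular, and let $r$ be nondecreasing with $r(2n)-r(n)\to\alpha\log2$, where $\alpha>d/2$ and $2\alpha$ is not an integer. Then*

$$\sum\nolimits^*S_ne^{-r(n)}<\infty\quad\Longrightarrow\quad r\text{ is attainable}\quad\Longrightarrow\quad\sum\nolimits^*\frac{S_ne^{-r(n)}}{\lambda_n^{\alpha+d+1}}<\infty .$$

*In particular, if $S_n\asymp n^\alpha$ and $2\alpha$ is not an integer, then*

$$\min_Q\ \limsup_{n\to\infty}\frac{e_n(Q)}{\log\log n}=1. \tag{9}$$

**Proof.** For the first implication, mix the Shtarkov distributions at the powers of two with weights proportional to $S_ne^{-r(n)}$. Formula (9) follows from Remark 5 and the second implication, applied to $r(n)=\alpha\log n+\beta\lambda_n$ with $0<\beta<1$. Here $\alpha>d/2$ because $S_n\gtrsim n^{d/2}$ by (5).

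To prove the second implication, let $Q$ attain $r$ and put $g(n)=e^{-r(n)}\lambda_n^{-\alpha-d-1}$. Suppose that $\sum^*g(n)S_n=\infty$. Below, $\varepsilon$ is small in terms of $d$, and $R$ is large in terms of $\varepsilon$ and $\nu$.

*Step 1: selecting indices.* By Lemma 6(i), some chain has $\sum^*g(n)\Psi_{\mathbf F}(n)=\infty$. Choose one of least length $q$ and, subject to this, with the largest sum of dimensions. By Lemma 6(ii), $F=F_q$ has dimension $d-q$. By (6), $d/2<\alpha<(d+q)/2$. Hence there is an $m\in\{1,\dots,q\}$ with

$$d+q-m<2\alpha<d+q-m+1 .$$

Ignore indices with a zero mass. For each remaining $j$, let $a$ be its $m$-th largest mass, and let $n_j$ be the power of two with $1\le n_ja<2$. The ratio $\psi_j(2n)/\psi_j(n)$ always lies in $[1,2^d]$. It is at most $2^{(d+q-m)/2}$ for $n\ge n_j$, and at least $2^{(d+q-m+1)/2}$ for $4n\le n_j$. Since $g(2n)/g(n)\to2^{-\alpha}$, the terms $g(n)\psi_j(n)$ decay geometrically on both sides of $n_j$, with constants independent of $j$. Therefore

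$$\sum_jg(n_j)\psi_j(n_j)=\infty. \tag{10}$$

By Lemma 6(iii) and the minimality of $q$, the indices that are not $n_j$-good contribute a finite amount. By (6), so do those with $n_j$ below any fixed bound. Divide the rest into finitely many classes. We can then retain (10) while assuming that:

- every $j$ is $n_j$-good, and $n_j$ exceeds a constant as large as we wish;
- all $j$ are congruent coordinatewise modulo $R$;
- the $m$-th largest mass always occurs in the same coordinate $i_0$;
- distinct values of $n_j$ differ by a factor of at least four.

*Step 2: distributions attached to an index.* Let $\Theta_j$ consist of the parameters with densities

$$p(x)=Z^{-1}\exp\Big(\eta\cdot x-\sum_{l=1}^q\tau_l2^{j_l}\ell_l(x)\Big),$$

where $\tau\in[1,2]^q$ and $\eta$ ranges over a small fixed ball about zero in the linear space parallel to $F$. Since all $j_l\ge R$, choosing the ball small and $R$ large ensures that

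$$\nu(F)p(x)=(1+O(\varepsilon))\exp\Big(-\sum_l\tau_l2^{j_l}\ell_l(x)\Big) \tag{11}$$

on $C_\nu$. In particular, $p\asymp1$ on $B(j)$.

Suppose that two members of $\Theta_j$ have $H\le\delta$. Then $\int_{B(j)}\log^2(p/p')\,d\nu\lesssim\delta^2$. The vertices of $F$ are atoms at which every $\ell_l$ vanishes, so $|\eta-\eta'|+|\log(Z/Z')|\lesssim\delta$. Averaging $\log(p/p')$ over $E_i(j)$ now gives

$$\Big|\sum_lT_{il}(\tau_l-\tau_l')\Big|\lesssim\min\big(1,\delta/\sqrt{a_i(j)}\big),$$

where $T_{il}$ is the $\nu$-average of $2^{j_l}\ell_l$ over $E_i(j)$. We have $1/2\le T_{ii}\le1$, and (7) gives $0\le T_{il}\le\varepsilon+2^{-2R}$ for $l\ne i$. Hence $\det T\gtrsim1$.

It follows that a Hellinger ball of radius $\delta$ in $\Theta_j$ has $(\eta,\tau)$-volume $\lesssim\delta^{d-q}\prod_i\min(1,\delta/\sqrt{a_i(j)})$. For any fixed $c_1>0$, a maximal subset $\Gamma_j\subset\Theta_j$ with pairwise $H^2\ge c_1/n_j$ therefore satisfies

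$$|\Gamma_j|\prod_i\min(1,n_ja_i(j))\gtrsim\psi_j(n_j). \tag{12}$$

*Step 3: separation of different horizons.* We claim that $c_1$ can be chosen so that

$$H^2(\theta,\theta')\ge c_1/n_j\qquad\text{whenever }\theta\in\Theta_j,\ \theta'\in\Theta_{j'},\ n_{j'}>n_j. \tag{13}$$

Write $n=n_j$ and $i=i_0$, and let $v_l$ be the integer given by (7) for $l\ne i$.

Suppose first that $j_l'\ge v_l+R$ for some $l\ne i$. On $B(j)\cap\{\kappa_l\le v_l\}$, formula (11) gives $\nu(F)p_\theta\ge e^{-2d}/2$ and $\nu(F)p_{\theta'}\le2\exp(-2^{R-1})$. This set has mass at least $n^{-1/2}$, so (13) holds.

Otherwise $j_l'<v_l+R$ for all $l\ne i$. By (7), the set

$$E^*=E_i(j)\cap\{\kappa_l>v_l+2R\text{ for all }l\ne i\}$$

has mass at least $a_i(j)/2\ge1/(2n)$. If $j_i'=j_i$, then $E^*\subset E_i(j')$, which contradicts $a_i(j')<2/n_{j'}\le1/(2n)$. Hence $|j_i'-j_i|\ge R$.

On $E^*$, the terms with $l\ne i$ in the exponent of (11) total at most $2d\,2^{-R}$ for both parameters. The $i$-th term lies in $[1/2,2]$ for $\theta$, whereas for $\theta'$ it is at most $2^{1-R}$ or at least $2^{R-1}$. So $|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\gtrsim1$ on $E^*$, and (13) follows.

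*Step 4: nearly disjoint events.* For each value $n$ taken by the $n_j$, choose a power of two $N=N(n)\asymp n\lambda_n$, with $N/n$ nondecreasing. Take the constant large, and apply Lemma 3 with $b=\lceil2n/c_1\rceil$ to the observations numbered $N/2+1,\dots,N$. This gives events $A_n(\theta)$, $\theta\in\Theta$, with $P_\theta(A_n(\theta))\ge1-(\log n)^{-2}$. Let $U_n$ be the union of the $A_n(\theta)$ over all $\theta\in\Gamma_j$ with $n_j=n$.

For such $j$, put $u=\lceil\log_2\log N\rceil+1$. Let $W_j$ be the event that, for every $i$, the minimum of $\kappa_i$ over the observations numbered $N/4+1,\dots,N/2$ lies in $[j_i-u,j_i]$.

Let $\theta\in\Gamma_j$. By (11), a single observation has some $\kappa_i<j_i-u$ with probability $O(N^{-2})$, and it falls in $E_i(j)$ with probability $\gtrsim a_i(j)$. Condition on the former never occurring among these $N/4$ observations, and divide them into $q$ nearly equal groups, one for each $i$. We obtain

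$$P_\theta(W_j)\gtrsim\prod_i\min(1,na_i(j)).$$

Now define

$$Z_{j,\theta}=\big(W_j\cap A_n(\theta)\big)\setminus\bigcup_{n'<n}U_{n'} .$$

By (13), each $U_{n'}$ with $n'<n$ is disjoint from $A_{n'}(\theta)$. Their union thus has $P_\theta$-probability at most $\sum_{n'}(\log n')^{-2}\le1/2$, since the $n'$ are large powers of two. The three events in the definition depend on disjoint sets of observations. Hence, by (12),

$$\sum_{\theta\in\Gamma_j}P_\theta(Z_{j,\theta})\gtrsim\psi_j(n_j).$$

Events $Z_{j,\theta}$ with different $n_j$ are disjoint. For a given $n$, a sequence belongs to at most $(u+1)^q\lesssim\lambda_n^d$ of the $W_j$. For a given $j$, it belongs to at most one $A_n(\theta)$ with $\theta\in\Gamma_j$. Finally, since $Q$ attains $r$,

$$Q(Z_{j,\theta})\gtrsim e^{-r(N)}P_\theta(Z_{j,\theta})\gtrsim e^{-r(n)}\lambda_n^{-\alpha-1}P_\theta(Z_{j,\theta}).$$

Combining these facts gives

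$$1\gtrsim\sum_j\lambda_{n_j}^{-d}\sum_{\theta\in\Gamma_j}Q(Z_{j,\theta})\gtrsim\sum_jg(n_j)\psi_j(n_j),$$

which contradicts (10). $\square$

## 4. A test based on the variance function, and classes of examples

Theorem 7 leaves a margin of order $\log\log\log n$ and does not cover half-integer $\alpha$. For families like those of [1], an exact answer is available.

Suppose that we are in case (I), that $\n $ is supported on $[0,\infty)$, and that the mean $\mu=k'(\theta)$ increases from $s>0$ to $\infty$ on $[\theta_0,\theta_1)$. Let $V$ be the variance function. Then $d\theta=d\mu/V$ and $\int_s^\infty\mu V^{-1}d\mu=k(\theta_1)-k(\theta_0)<\infty$. Put $\rho(\mu)=V(\mu)/\mu^2$.

**Theorem 8.** *Let $r:(0,\infty)\to\mathbb R$ be such that $r(n)-\frac12\log n$ is nondecreasing and $r(n)-\log n$ is nonincreasing. If (1) holds, then $r$ is attained by the Bayes mixture whose prior has density proportional to the integrand of (1), together with atoms at the endpoints. If $\rho$ is eventually nondecreasing, then (1) is also necessary for $r$ to be attainable by any code.*

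**Proof.** We have $w_n\le2\min(n\mu,\sqrt{nV})$, that is,

$$w_n\,d\theta\le2\varphi(n/\rho)\,d\mu/\mu. \tag{14}$$

The conditions on $r$ give $e^{-r(n)}\varphi(n/\rho)\le e^{-r(\rho)}$. Sufficiency now follows from Lemma 2.

For necessity, note that $\rho\to\infty$ because $\int d\mu/(\mu\rho)<\infty$. For large $l$, the set $M_l=\{\mu:2^{l-1}<\rho\le2^l\}$ is a bounded interval. Let $L_l$ be its length on the scale $\log\mu$. Condition (1) is equivalent to $\sum_le^{-r(2^l)}L_l<\infty$. Since $e^{-r(2^l)}\lesssim2^{-l/2}$, we need only consider large $l$ with $L_l\ge4l$.

Let $\mu$ and $x=\mu e^y$ lie in the closure of $M_l$. The large deviation rate satisfies

$$\int_x^\mu\frac{z-x}{V(z)}\,dz\ge2^{-l}(e^y-1-y)\ge2^{-l}\min(y^2,|y|)/3 .$$

By Chernoff's bound, when the true mean is $\mu$, the probability that the sample mean $\bar X_n$ falls at or beyond $x$ is at most

$$\exp\{-n2^{-l}\min(y^2,|y|)/3\}. \tag{15}$$

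On the logarithmic scale, choose at least $L_l/36$ points of $M_l$ that are $18$ apart and at distance at least $l$ from its ends. To each such $\mu$ assign the event $|\log\bar X_{2^l}-\log\mu|<9$. These events are disjoint, and each has probability at least $1-2e^{-3}$ under its own $\mu$.

For $l'<l$, apply (15) at the right endpoint of $M_{l'}$. Since the family is stochastically increasing, the union of the events of level $l'$ has probability at most $e^{-(l'-9)/3}$ under every $\mu\in M_l$. Remove from each event all events of earlier levels. The resulting events are all disjoint, and each still has probability at least $1/2$ under its own $\mu$. A code attaining $r$ gives each event of level $l$ probability $\gtrsim e^{-r(2^l)}$. Hence $\sum_le^{-r(2^l)}L_l<\infty$. $\square$

**Remark 9.** When $\rho$ is eventually nondecreasing, the same estimates give

$$\sqrt n\int_{\rho\le n}\frac{d\mu}{\sqrt V}\ \lesssim\ S_n\ \lesssim\ 1+\sqrt n\int_{\rho\le n}\frac{d\mu}{\sqrt V}+n\int_{\rho>n}\frac{\mu\,d\mu}{V}.$$

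The upper bound follows from Lemma 2 and (14). For the lower bound, pack each $M_l$ with $2^l\le n$ with disjoint intervals of logarithmic length $18\sqrt{2^l/n}$. By (15), the samples whose mean lies in one such interval contribute at least $1/2$ to $S_n$. Rounding loses $O(\log n)$ intervals, and the initial part of the integral contributes $O(\sqrt n)$. Both are absorbed by $S_n\gtrsim\sqrt n$. The one interval $M_l$ with $n<2^l<2n$ is treated in the same way.

In the following classes we say that the *cost* is $b_n$ if $\inf_Q\limsup e_n(Q)/b_n=1$.

**Class 1:**

The variance functions $V(\mu)=a(\mu+1)^2\log^2(\mu+1)$, $a>0$, belong to the first class of [1]. Restrict the mean to $\mu\ge s$. Here $\rho\asymp\log^2\mu$ is eventually increasing, and Remark 9 gives

$$\log S_n=\tfrac12\log n+\log\log n+O(1).$$

For an excess $\beta\log\log\log n$, the test (1) becomes

$$\int^\infty\frac{d\mu}{\mu\,\log\mu\,\log\log\mu\,(\log\log\log\mu)^\beta}<\infty ,$$

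which holds exactly when $\beta>1$. The cost is $\log\log\log n$.

**Class 2:**

For $V(\mu)=[b(\mu+e)\log(\mu+e)\log\log(\mu+e)]^2$, from the second class of [1], the same calculation gives

$$\log S_n=\tfrac12\log n+\log\log\log n+O(1).$$

The cost is $\log\log\log\log n$.

**Class 3:**

Let $\nu=\delta_0+\sum_{j\ge0}a_j\delta_{2^{-j}}$ with positive summable weights. This generates a regular family. Splitting the sum of the observations according to their values gives

$$w_n(\theta)\lesssim\sum_j\varphi(na_j)u_j(\theta),\qquad u_j(\theta)=2^{-j-3}\exp(-2^{-j-2}|\theta|), \tag{16}$$

where each $u_j$ is a probability density. For $\theta>0$ this uses only $k''(\theta)\lesssim e^{-\theta/2}$.

In the other direction, let $-2^{j+1}\le\theta\le-2^j$. Khintchine's inequality gives $w_n\gtrsim E_\theta\{\sum_i(X_i-X_i')^2\}^{1/2}$ for two independent samples. Counting only the pairs $(X_i,X_i')=(2^{-j},0)$ shows that $w_n\gtrsim2^{-j}\varphi(na_j)$. Since the likelihood is unimodal in $\theta$,

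$$\int w_n\,d\theta\le2\iint|\partial_\theta p_\theta(x^n)|\,d\theta\,d\nu^n\le4S_n.$$

Together with Lemma 2, this yields

$$S_n\asymp\sum_j\varphi(na_j). \tag{17}$$

For $a_j=(j+1)^{-1/\beta}$ with $1/2<\beta<1$ we obtain $S_n\asymp n^\beta$. Products of $d$ such families realize every exponent $\alpha\in(d/2,d)$. By Theorem 7, their cost is $\log\log n$ whenever $2\alpha$ is not an integer.

**Class 4:**

Finally, we show that (9) can fail when $2\alpha$ is an integer, even if $J=\infty$. Let $N_i$ be powers of four with $N_1\ge16$ and $N_{i+1}\ge16N_i$. Form two families of Class 3 whose weights come in blocks. The $i$-th block consists of the weight $1/N_i$, repeated $2^{-i}N_i$ times in the first family and $2^i\sqrt{N_i}$ times in the second.

For $N_m\le n<N_{m+1}$, formula (17) gives the two Shtarkov integrals as

$$\sum_i2^{-i}\min\big(n,\sqrt{nN_i}\big)\asymp2^{-m}n,\qquad\sum_i2^i\min\big(n/\sqrt{N_i},\sqrt n\big)\asymp2^m\sqrt n .$$

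In each sum, the $i$-th block has a share $O(2^{-|i-m|})$, which is $O(m^2/i^2)$. In each family take the prior proportional to $\sum_ii^{-2}\bar u_i$, where $\bar u_i$ is the average of the $u_j$ over the $i$-th block. By Lemma 2 and (16), its excess is at most $2\log m+O(1)$.

The product of the two families is a regular NEF on $\mathbb R^2$ with $S_n\asymp n^{3/2}$. By Lemma 2 and (3), its Jeffreys integral is infinite, so Theorem 4 shows that the excess of every code diverges. Yet the product of the two mixtures has excess at most $4\log m+O(1)$, and this diverges as slowly as we please when the $N_i$ grow fast enough.
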